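# Differentially Private Regression with Missing Covariates: Matching Bounds at Every Regression Vector

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear regression with missing covariates (RMC) is one of the canonical models on which Differentially Private (DP) Gradient EM has been analyzed. The known guarantees need a warm start and a bounded signal-to-noise ratio, and Wang et al. (2020) asked how far they can be improved. We determine, up to absolute constants, the local minimax sample complexity of RMC under pure DP. The formula holds at every regression vector, noise level and accuracy, for all $\epsilon\le1$ and all missing probabilities up to $1/2$. A modified Gradient EM algorithm attains it, and loses only logarithmic factors without a warm start. Under $(\epsilon,\delta)$-DP we obtain bounds that match up to logarithmic factors in high dimension. The answer is generally not the familiar sum of a statistical term and a lower-order privacy term. For one family of geometrically decaying coefficients, the optimal error is $(d/n)^{2/3}\epsilon^{-1/3}$. More generally, every dependence on $\epsilon$ that the pure DP sample complexity of any i.i.d. problem can have already occurs in RMC.

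## 1 Introduction

Medical and survey records are often both sensitive and incomplete. The Expectation Maximization (EM) algorithm is the standard tool for incomplete data, and Balakrishnan et al. (2017) proved finite sample guarantees for it. Wang et al. (2020) carried these guarantees over to Differential Privacy by treating the EM gradient as a heavy-tailed vector. For RMC they report an error of $\tilde O(d^{3/2}/\sqrt{n\epsilon})$, assuming a good initial point and a bounded signal-to-noise ratio (SNR). They leave both the initialization and the lower bound open.

Zhang and Zhang (2021) later obtained rates of the form $\sqrt{d/n}+d/(n\epsilon)$ for private EM, up to logarithms, under the same kind of local conditions. Such a rate says that privacy costs nothing once $n\gg d/\epsilon^2$.

A bounded SNR, however, hides the main feature of RMC. Missing covariates act as extra noise, so a record that misses only unimportant covariates can be far more informative than a typical one. The EM gradient then really is heavy-tailed, and the best estimators rely on a few records, which is what privacy restricts. We therefore ask **what the optimal private sample complexity of RMC is at a given regression vector, with no condition on the SNR**.

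Let $S$ be the random set of observed coordinates, and let $\sigma_S^2=\sigma^2+\|\beta_{S^c}\|_2^2$ be the effective noise variance of a record. Our results are as follows.

- Under $\epsilon$-DP, the number of records needed to reach accuracy of order $r$ near $\beta$ is
$$\Theta\left(d\Big/\,\mathbb E_S\min\Big\{\frac{r^2}{\sigma_S^2},\ \frac{\epsilon r}{\sigma_S},\ \epsilon\Big\}\right).$$
The upper bound comes from a Gradient EM algorithm with capped weights. It has an $(\epsilon,\delta)$-DP version that runs in polynomial time and costs an extra factor $\sqrt{\log(2/\delta)}$.
- Under $(\epsilon,\delta)$-DP there is one further strategy, which is to fit only the records with very little noise. When $d\ge\epsilon^{-2}\log^2(2/\delta)$ and $\delta\le\epsilon/\sqrt d$, the better of the two strategies is optimal up to logarithmic factors.
- We evaluate the formula for three kinds of signals. Bounded signals give the minimax rate at every SNR. Geometric signals give errors $(d/(n\epsilon^{2-a}))^{1/a}$ for every $a\in(1,2)$. Block signals realize every possible dependence on $\epsilon$, including the effective sample size $n\epsilon$ that appears in Wang et al. (2020).

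## 2 Related Work

The closest work on private RMC is by Wang et al. (2020) and Zhang and Zhang (2021). The latter also treat sparse vectors and prove minimax lower bounds. Both rely on the local contraction conditions of Balakrishnan et al. (2017), which for RMC are verified at bounded SNR. Without privacy, worst-case bounds for missing covariates appear in Loh and Wainwright (2012), Wang et al. (2019), Chandrasekher et al. (2020), and Risebrow and Berrett (2026). To our knowledge, the dependence on the shape of the regression vector had not been determined.

Our formula has one-dimensional relatives. Canonne et al. (2019) showed that clamped likelihood ratios are optimal for private testing of two distributions, with a complexity that mixes Hellinger and total variation distances. McMillan et al. (2022) used such tests for locally minimax estimation of a scalar. Cummings et al. (2022) used capped inverse-variance weights to estimate a scalar mean from heterogeneous users, and our cap is the same idea. In RMC the weights depend on the unknown vector, the variances may vanish, and the lower bound must capture a factor $d$.

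Our pure DP lower bound is a packing argument (Hardt and Talwar, 2010; Acharya et al., 2021). It passes through an intermediate distribution, as in Canonne et al. (2019) and Azize et al. (2025). The approximate DP bound combines the van Trees identity (Gill and Levit, 1995) with the score attack (Cai et al., 2023). It splits the records in the way Ullah et al. (2024) split public and private data. The additional steps here remove nearly noiseless records by a projection and shift the prior to control the remaining scores.

## 3 Preliminaries

Throughout, $\|\cdot\|$ is the Euclidean norm and $\mathcal B(\beta,r)$ is the closed ball. The letters $c,C$ denote positive absolute constants, and $\asymp$ means equality up to such constants.

**Linear Regression with Missing Covariates (RMC).** Let
$$y=\langle X,\beta^*\rangle+V,\qquad X\sim\mathcal N(0,I_d),\quad V\sim\mathcal N(0,\sigma^2),$$
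with $X$ and $V$ independent. Each coordinate of $X$ is missing independently with probability $p$. A record is $(S,x,y)$, where the *pattern* $S\subseteq[d]$ is the set of observed coordinates and $x$ is $X$ with its missing entries set to zero. We observe $n$ i.i.d. records. A record is *complete* if $S=[d]$, which has probability $\pi_0=(1-p)^d$. Given $(S,x)$,
$$y\sim\mathcal N\big(\langle x,\beta^*\rangle,\sigma_S(\beta^*)^2\big),\qquad \sigma_S(\beta)^2=\sigma^2+\|\beta_{S^c}\|^2 .$$

**Assumption 1.** The parameters $\sigma\ge0$ and $p\in(0,1/2]$ are known, and $\epsilon\in(0,1]$.

This assumption is in force throughout the paper.

**Definition 1 (Differential Privacy).** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\mathbb P(\mathcal A(D)\in E)\le e^\epsilon\,\mathbb P(\mathcal A(D')\in E)+\delta$ for every event $E$ and all datasets $D,D'$ that differ in one record. The pattern is part of the record. When $\delta=0$ we say $\epsilon$-DP, or pure DP.

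**Definition 2 (Local sample complexity).** Fix $\eta=10^{-3}$. Let $n_{\epsilon,\delta}(\beta,r)$ be the least $n$ for which some $(\epsilon,\delta)$-DP algorithm satisfies
$$\mathbb P_{\beta^*}\big(\|\mathcal A(D)-\beta^*\|\le\eta r\big)\ge1-\eta\qquad\text{for all }\beta^*\in\mathcal B(\beta,r).$$

The algorithm in Definition 2 may know $\beta$ and $r$. Lower bounds on $n_{\epsilon,\delta}$ therefore apply even with a warm start. Some neighborhood is needed in the definition, since a constant estimator is exact at a single point.

**Definition 3 (Private information of a record).** Let
$$w_S(\beta,r)=\frac{r}{\sqrt{r^2+\sigma_S(\beta)^2}},\qquad \phi(v)=\min\{v^2,\epsilon v\},\qquad \Phi_\beta(r)=\mathbb E_S\,\phi\big(w_S(\beta,r)\big).$$

Since $w_S\asymp\min\{1,r/\sigma_S\}$, the quantity $\Phi_\beta(r)$ is the expectation displayed in the Introduction, up to a constant.

## 4 Main Method

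### 4.1 Main Difficulty

On the observed coordinates, the EM gradient of one record equals
$$\frac{\sigma^2}{\sigma_S(\beta)}\cdot\frac{y-\langle x,\beta\rangle}{\sigma_S(\beta)}\cdot x. \tag{1}$$
At $\beta=\beta^*$ the last two factors are Gaussian, so heavy tails can only come from the weight $1/\sigma_S$. This weight causes three problems.

First, it is not enough to prove a statistical bound and a privacy bound separately. These would have the forms $d/\mathbb Ew_S^2$ and $d/(\epsilon\,\mathbb Ew_S)$. Different patterns may dominate the two expectations, and then both bounds are polynomially too small (Remark 3).

Second, the usual lower bounds for approximate DP need moments of the score. Here those moments can be arbitrarily large, and for $\sigma=0$ a complete record has no score at all.

Third, an algorithm does not know which records are informative, because $\sigma_S$ depends on $\beta^*$.

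### 4.2 Our Lower Bounds

For the first problem we treat each pattern separately. Records with $w_S\lesssim\epsilon$ carry little statistical information, and the influence of the others is limited by privacy.

**Theorem 1.** For every $\beta\in\mathbb R^d$, $r>0$ and $\epsilon$-DP algorithm $\mathcal A$, there is $\beta^*\in\mathcal B(\beta,r)$ such that, with probability at least $1/2$,
$$\|\mathcal A(D)-\beta^*\|>r\exp\Big(-6-\frac{16\,n\,\Phi_\beta(r)}{d}\Big).$$

Approximate DP needs a second quantity. Put $\tilde\sigma_S=\sigma$ if $S=[d]$, and $\tilde\sigma_S=\max\{\sigma_S(\beta),r\sqrt p\}$ otherwise. The floor $r\sqrt p$ is the noise that a perturbation of size $r$ can add to an incomplete record. Define
$$N=\frac d{\Phi_\beta(r)},\qquad N'=\inf_{0<\tau\le r}\frac{d\,\big(1+\tau/(\epsilon r)\big)}{\mathbb P(\tilde\sigma_S\le\tau)},\qquad \ell=1+\log_2\frac1{\max\{\epsilon,\sqrt p\}},$$
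where division by zero gives $+\infty$.

**Theorem 2.** If $\delta\le\epsilon/\sqrt d$, then $n_{\epsilon,\delta}(\beta,r)\ge c\min\{N,N'/\ell\}$.

### 4.3 Our Algorithms

We change the gradient (1) in three ways.

1. When the current error is at most $\rho$, we raise the noise variance to $\sigma^2+\rho^2$. The weights at the current iterate are then within a constant factor of the true ones.
2. We replace the standardized residual by its sign.
3. We cap the normalized weight at $\epsilon$.

For a center $b$, a radius $\rho$ and a batch of $m$ records, draw independent $g_i\sim\mathcal N(0,1)$ and set
$$\omega_i=\min\{w_{S_i}(b,\rho),\epsilon\},\qquad \chi_i=\operatorname{sign}\big(y_i-\langle x_i,b\rangle+\rho g_i\big).$$
We estimate $G=\mathbb E[\omega_i\chi_ix_i]$ in one of two ways. Here $\Phi=\Phi_b(\rho)$, and $K$ is a large absolute constant.

**Pure step.** Let $\mathcal E$ be a $1/2$-net of the unit sphere, and let $\mathcal Z$ be a $\Phi/100$-net of $\mathcal B(0,2\Phi)$. Let $h_e(x)$ be $\langle x,e\rangle$ clipped to $[-K,K]$, and put $F(e)=\frac1m\sum_i\omega_i\chi_ih_e(x_i)$. Output $\hat G=z\in\mathcal Z$ with probability proportional to
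$$\exp\Big(-\frac m{4K}\max_{e\in\mathcal E}|F(e)-\langle z,e\rangle|\Big).$$

**Gaussian step.** Output
$$\hat G=\frac1m\sum_i\omega_i\chi_ix_i\mathbf 1\{\|x_i\|\le K\sqrt d\}+\mathcal N\Big(0,\frac{8K^2d\log(1.25/\delta)}{m^2}I_d\Big).$$

Put $L_\delta=1$ for the pure step and $L_\delta=\sqrt{\log(2/\delta)}$ for the Gaussian step.

> **Algorithm 1: DP Gradient EM with Capped Weights**
>
> **Input:** $n$ records, a ball $\mathcal B(b_0,R)$ containing $\beta^*$, a failure probability $\zeta$.
>
> For $t=0,1,2,\dots$:
> 1. Set $\rho_t=0.9^tR$, $\ \Phi_t=\Phi_{b_t}(\rho_t)$, $\ \zeta_t=\zeta/(2(t+1)^2)$ and $m_t=\lceil CL_\delta(d+\log(1/\zeta_t))/\Phi_t\rceil$.
> 2. If fewer than $m_t$ unused records remain, return $b_t$.
> 3. Compute $\hat G_t$ from the next $m_t$ records, with center $b_t$ and radius $\rho_t$.
> 4. Let $b_{t+1}$ be the projection of $b_t+(\rho_t/\Phi_t)\hat G_t$ onto $\mathcal B(b_0,R)$.

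**Theorem 3 (Privacy guarantee).** Algorithm 1 is $\epsilon$-DP with the pure step and $(\epsilon,\delta)$-DP with the Gaussian step.

**Theorem 4.** Let $0<r<R$ and $T=\lceil\log(R/r)/\log(10/9)\rceil$. With probability at least $1-\zeta$, Algorithm 1 has error at most $r$, provided that
$$n\ge CL_\delta\Big(d+\log\frac T\zeta\Big)\sum_{t<T}\frac1{\Phi_{\beta^*}(0.9^tR)}. \tag{2}$$
The sum in (2) is at most $T/\Phi_{\beta^*}(r)$.

**Remark 1.** The algorithm knows neither $r$ nor the shape of $\beta^*$. It can start at $b_0=0$ with any upper bound $R$ on $\|\beta^*\|$. Some dependence on $\log(R/r)$ is necessary under pure DP, by Theorem 1 and $\Phi\le\epsilon$. The pure step takes exponential time. With the Gaussian step the algorithm runs in polynomial time, using the approximation of $\Phi_t$ given in Appendix B.

To attain $N'$, we run Huber regression on the records with $\tilde\sigma_S\le\tau$. We release the result by Propose-Test-Release (Dwork and Lei, 2009). We make no efficiency claim for this estimator.

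**Theorem 5.** If $d\ge\epsilon^{-2}\log^2(2/\delta)$, then $n_{\epsilon,\delta}(\beta,r)\le C\sqrt{\log(2/\delta)}\,N'$.

Together these give our main result.

**Theorem 6.** For every $\beta\in\mathbb R^d$ and $r>0$,
$$n_{\epsilon,0}(\beta,r)\asymp\frac d{\Phi_\beta(r)}.$$
Without privacy, the local sample complexity is $\asymp d/\mathbb Ew_S^2$. If $\delta\le\epsilon/\sqrt d$ and $d\ge\epsilon^{-2}\log^2(2/\delta)$, then
$$c\min\{N,N'/\ell\}\le n_{\epsilon,\delta}(\beta,r)\le C\min\big\{N,\sqrt{\log(2/\delta)}\,N'\big\}.$$

**Remark 2.** For constant $p$, approximate DP helps only through complete records. Indeed $\Phi_\beta(r)\ge\frac\epsilon2\mathbb P(\sigma_S\le r)$, so every $\tau\ge r\sqrt p$ contributes at least $\sqrt p\,N/2$ to the infimum defining $N'$. Smaller $\tau$ admit only complete records. Hence, for constant $p$, any $d$ and $\delta\le\epsilon/\sqrt d$,
$$n_{\epsilon,\delta}(\beta,r)\asymp N\qquad\text{if }\pi_0=O(\Phi_\beta(r))\text{ or }\sigma\ge r\sqrt p. \tag{3}$$
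Some such condition is needed. If $\sigma=0$, no coefficient vanishes and $r\to0$, then $N\to d/(\epsilon\pi_0)$ while $N'\to d/\pi_0$.

**Comparing with Previous Results.** At bounded SNR every $\sigma_S$ is of order $\sigma$. For $r\le\sigma$, Theorem 6 then gives $n_{\epsilon,0}\asymp d\sigma^2/r^2+d\sigma/(\epsilon r)$, which corresponds to the error $\sigma(\sqrt{d/n}+d/(n\epsilon))$. This is the form of rate obtained by Zhang and Zhang (2021), here under pure DP and without logarithms. The next section describes what happens outside this regime.

## 5 Implications for Some Specific Signals

### 5.1 Bounded Signals

Let $\bar\sigma^2=\sigma^2+pR^2$ and $\Gamma(s)=s^2/r^2+s/(\epsilon r)$, and let $T$ be as in Theorem 4.

**Theorem 7.** Let $r\le\eta R$ and $\delta\le\epsilon/\sqrt d$. Suppose an $(\epsilon,\delta)$-DP algorithm has error at most $r$ with probability at least $1-\eta$ whenever $\|\beta^*\|\le R$. Then
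$$n\ge c\,d\min\Big\{\Gamma(\bar\sigma),\ \frac{\Gamma(\sigma)+1}{\pi_0}\Big\}.$$
Algorithm 1 achieves this guarantee under $\epsilon$-DP once
$$n\ge C(d+\log T)\min\Big\{\Gamma(\bar\sigma)+\frac T\epsilon,\ \frac{\Gamma(\sigma)+T/\epsilon}{\pi_0}\Big\}.$$

Apart from the terms involving $T$, the worst case therefore behaves like the easier of two ordinary regressions. One has $n$ records with noise level $\bar\sigma$. The other has the $n\pi_0$ complete records with noise level $\sigma$.

### 5.2 Geometric Signals

Fix $p$ and $\kappa\in(0,1)$. Let $\beta_j=\kappa^{j-1}$, and define $a>0$ by $\kappa^a=1-p$. In this subsection constants may depend on $p$ and $\kappa$.

**Theorem 8.** Let $0\le\delta\le\epsilon/\sqrt d$ and $\max\{\sigma,\kappa^d\epsilon^{-1/a}\}\le r\le\epsilon$. Then $n_{\epsilon,\delta}(\beta,r)$ has the following order.

| $a<1$ | $a=1$ | $1<a<2$ | $a=2$ | $a>2$ |
|---|---|---|---|---|
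| $\dfrac d{\epsilon r^a}$ | $\dfrac d{\epsilon r\log(e/\epsilon)}$ | $\dfrac d{\epsilon^{2-a}r^a}$ | $\dfrac d{r^2\log(e\epsilon/r)}$ | $\dfrac d{r^2}$ |

When $\beta^*=\beta$, Algorithm 1 with the pure step, $b_0=0$ and $R=(1-\kappa^2)^{-1/2}$ reaches error $r$ with probability $1-\eta$ from this order of records.

**Remark 3.** Take $p=1/2$ and $\kappa=2^{-2/3}$, so that $a=3/2$. The sample complexity is $d/(\epsilon^{1/2}r^{3/2})$, which corresponds to the error $(d/n)^{2/3}\epsilon^{-1/3}$. The separate bounds of Section 4.1 give only $d/r^{3/2}$ and $d/(\epsilon r)$. When $\sigma=0$, privacy costs a factor $\epsilon^{-1/2}$ in sample size all the way from $n\approx d/\epsilon^2$ to $n$ exponential in $d$.

### 5.3 Block Signals

Let $n(\epsilon)$ be the pure DP sample complexity of any problem with i.i.d. data. It is nonincreasing in $\epsilon$. Amplification by subsampling (Kasiviswanathan et al., 2011) also gives $n(\epsilon')\le C(\epsilon/\epsilon')\,n(\epsilon)$ for $\epsilon'\le\epsilon\le1$. Hence $n(1)/n(\epsilon)$ is within a constant factor of a function $f$ such that
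$$f(1)=1,\qquad f\text{ is nondecreasing},\qquad f(\epsilon)/\epsilon\text{ is nonincreasing}. \tag{4}$$
RMC obeys no further restriction.

**Theorem 9.** Let $f:(0,1]\to(0,1]$ satisfy (4), and let $\epsilon_0\in(0,1)$. Take $p=1/2$ and $\sigma=1$. For all large enough $d$ there are $\beta\in\mathbb R^d$ and $n_0>0$ such that
$$n_{\epsilon,\delta}(\beta,1)\asymp\frac{n_0}{f(\epsilon)}\qquad\text{for all }\epsilon\in[\epsilon_0,1]\text{ and }0\le\delta\le\epsilon/\sqrt d.$$
The implied constants are absolute.

## 6 Conclusion

We determined the local sample complexity of private RMC through a single expectation over missingness patterns. Gradient EM attains it under pure DP once its variance is inflated and its weights are capped. The usual two-term rate is the special case in which all patterns have comparable noise.

Several questions remain. Our upper bounds assume $p\le1/2$, and we do not determine the dependence on $1-p$ as $p\to1$. Under approximate DP, logarithmic gaps remain outside the cases in (3), and Theorem 5 needs a large dimension. We also do not know whether the pure DP bound can be attained in polynomial time, or what replaces $\Phi$ when the covariates have unknown correlations.

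## Appendix A: Preliminaries

We use the following standard results (Dwork and Roth, 2014; Boucheron et al., 2013; Vershynin, 2018).

- **Gaussian mechanism.** For $\epsilon\le1$, adding $\mathcal N(0,2\Delta^2\epsilon^{-2}\log(1.25/\delta)I)$ to a statistic of $\ell_2$-sensitivity $\Delta$ is $(\epsilon,\delta)$-DP.
- **Exponential mechanism.** For a loss of sensitivity $\Delta$ on a finite set $\mathcal Z$, sampling with weights $\exp(-\epsilon\cdot\mathrm{loss}/(2\Delta))$ is $\epsilon$-DP. With probability $1-\zeta$, the loss exceeds its minimum by at most $(2\Delta/\epsilon)\log(|\mathcal Z|/\zeta)$.
- **Bernstein's inequality.** Suppose $\mathbb E|W|^k\le v\,k!/2$ for all integers $k\ge2$. The mean of $m$ independent copies of $W$ deviates from $\mathbb EW$ by more than $t$ with probability at most $2\exp(-mt^2/(2v+2t))$.
- **Nets.** The unit ball and the unit sphere have $\gamma$-nets of size at most $(1+2/\gamma)^d$. We take $|\mathcal E|\le5^d$ and $|\mathcal Z|\le401^d$. Moreover, $\|z\|\le2\max_{e\in\mathcal E}|\langle z,e\rangle|$.
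- **VC inequality.** For a class of VC dimension $O(d)$, the expected uniform deviation of empirical frequencies over $m$ samples is $O(\sqrt{d/m})$.

**Lemma 1.**

(a) $\phi$ is increasing, $\phi(\lambda v)\le\lambda^2\phi(v)$ for $\lambda\ge1$, and $\mathbb E\phi(W)\le\phi(\sqrt{\mathbb EW^2})$ for $W\ge0$.

(b) $|\sigma_S(b)-\sigma_S(\beta)|\le\|(b-\beta)_{S^c}\|$. If $\|b-\beta\|\le\rho$, then $\rho^2+\sigma_S(b)^2\le3(\rho^2+\sigma_S(\beta)^2)$ and $\Phi_b(\rho)\ge\Phi_\beta(\rho)/3$.

(c) $\Phi_\beta(r)\le\Phi_\beta(\lambda r)\le\lambda^2\Phi_\beta(r)$ for $\lambda\ge1$.

(d) If $F(S)\ge0$ is nondecreasing under inclusion, then $\mathbb E[\mathbf 1\{j\in S\}F(S)]\ge(1-p)\,\mathbb EF(S)$.

(e) If $M\sim\mathrm{Bin}(k,p)$, then $\mathbb E[1/\max\{M,1\}]\le2/((k+1)p)$.

*Proof.* The first two claims of (a) are immediate. The third is Jensen's inequality, since $\phi$ is concave as a function of $v^2$. Part (b) follows from the triangle inequality and (a). Part (c) follows from $w_S(\beta,r)\le w_S(\beta,\lambda r)\le\lambda w_S(\beta,r)$. For (d), condition on the coordinates other than $j$. For (e), use $\max\{M,1\}\ge(M+1)/2$ and $\mathbb E\frac1{M+1}=\frac{1-(1-p)^{k+1}}{(k+1)p}$. ∎

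## Appendix B: Omitted Proofs

### Proof of Theorem 1

Write $w_S=w_S(\beta,r)$, $\sigma_S=\sigma_S(\beta)$ and $\Phi=\Phi_\beta(r)$. Fix $\theta=\beta+u$ with $\|u\|\le r$. Let $P_\theta^S$ be the law of a record given its pattern.

*One record.* Suppose $w_S\le1/2$. Then $r^2/\sigma_S^2\le\frac43w_S^2\le\frac13$. The ratio $z=\sigma_S(\theta)/\sigma_S$ satisfies $|z-1|\le\|u_{S^c}\|/\sigma_S\le1/\sqrt3$. Using $z-1-\log z\le(z-1)^2/z$,
$$\mathrm{KL}(P_\theta^S\|P_\beta^S)=\frac{\|u_S\|^2}{2\sigma_S^2}+\frac{z^2-1}2-\log z\le\frac{\|u_S\|^2}{2\sigma_S^2}+3(z-1)^2\le4w_S^2 .$$
Pinsker's inequality gives $\mathrm{TV}(P_\theta^S,P_\beta^S)\le2w_S$, and this bound is trivial when $w_S>1/2$.

Call $S$ *light* if $w_S\le\epsilon/2$ and *heavy* otherwise. Light patterns satisfy $\mathrm{KL}\le4\phi(w_S)$. Heavy patterns satisfy $\epsilon\,\mathrm{TV}\le4\phi(w_S)$.

*A hybrid dataset.* Draw $D$ under $\theta$. Form $D'$ by keeping the light records and replacing each heavy record by a draw from $P_\beta^S$, using a maximal coupling. Let $H$ be the number of records that change. Let $\Lambda$ be the log-likelihood ratio of the law of $D'$ with respect to the law of a dataset under $\beta$, evaluated at $D'$.

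The bounds above give $\mathbb E[\epsilon H+\Lambda]\le4n\Phi$. Also $\mathbb E\Lambda_-\le\mathbb Ee^{-\Lambda}=1$. By Markov's inequality,
$$\mathbb P\big(\epsilon H+\Lambda_+\le16n\Phi+4\big)\ge3/4 .$$

*Volume.* Put $\gamma=\exp(-6-16n\Phi/d)$. Let $f_\theta(D)$ be the probability, over the coins of $\mathcal A$, that $\|\mathcal A(D)-\theta\|\le\gamma r$. If the theorem fails, then $\mathbb Ef_\theta(D)\ge1/2$ for every $\theta\in\mathcal B(\beta,r)$. A change of measure and group privacy give
$$\mathbb P_\beta\big(\|\mathcal A-\theta\|\le\gamma r\big)=\mathbb E\big[e^{-\Lambda}f_\theta(D')\big]\ge\mathbb E\big[e^{-\Lambda-\epsilon H}f_\theta(D)\big]\ge\tfrac14e^{-16n\Phi-4}.$$
Average over $\theta$ uniform in $\mathcal B(\beta,r)$. The left side averages to at most $\gamma^d\le e^{-16n\Phi-6}$. Since $e^2>4$, this is a contradiction. ∎

### Proof of Theorem 2

We first prove a lemma that allows a family $\mathcal F$ of very informative patterns to be set aside.

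**Lemma 2.** Let $\mathcal C$ be a closed axis-parallel cube of side $r/(2\sqrt d)$. Let $\mathcal F$ be a family of patterns such that $\sigma_S(\theta)>0$ for all $S\notin\mathcal F$ and $\theta\in\mathcal C$. Put
$$\Psi=\sup_{\theta\in\mathcal C}\mathbb E\big[\phi(r/\sigma_S(\theta));\,S\notin\mathcal F\big].$$
Suppose $n\mathbb P(\mathcal F)\le d/2$, $n\Psi\le d/12$ and $\delta\le\epsilon/\sqrt d$. Then no $(\epsilon,\delta)$-DP algorithm has error at most $\eta r$ with probability at least $1-\eta$ at every point of $\mathcal C$.

*Proof.* Let $\hat\theta$ be the output projected onto $\mathcal C$, so that $\|\hat\theta-\theta\|\le r/2$ for $\theta\in\mathcal C$. Give $\theta$ the product density $\lambda$ on $\mathcal C$ whose factors are $\frac2l\cos^2(\pi t/l)$, where $l=r/(2\sqrt d)$ and $t$ is measured from the center. Each factor has Fisher information $4\pi^2/l^2$, so
$$\mathbb E\|\nabla\log\lambda\|^2=(4\pi d/r)^2.$$
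Let $\alpha^2=\mathbb E\|\hat\theta-\theta\|^2$.

For $S\notin\mathcal F$, the score of a record is
$$z=\frac{\xi\,x}{\sigma_S(\theta)}+\frac{(\xi^2-1)\,\theta_{S^c}}{\sigma_S(\theta)^2},\qquad \xi=\frac{y-\langle x,\theta\rangle}{\sigma_S(\theta)}.$$
Given $\theta$ and $S$, it has mean zero. Its two summands are uncorrelated and have disjoint supports, so its covariance is at most $2I_d/\sigma_S(\theta)^2$.

*Setting aside $\mathcal F$.* Let $\mathcal G$ consist of all patterns, together with the full $X_i$ and $V_i$ of each record with $S_i\in\mathcal F$. It is independent of $\theta$. Let $\Pi$ be the projection onto the orthogonal complement of these $X_i$. Then $\mathbb E\operatorname{rank}\Pi\ge d/2$.

Given $\mathcal G$, the records with $S_i\in\mathcal F$ do not change when $\theta$ moves along a unit vector $e$ in the range of $\Pi$. The other records have smooth Gaussian likelihoods, and $\hat\theta$ is bounded. Thus $g(\theta)=\mathbb E[\hat\theta\mid\theta,\mathcal G]$ satisfies
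$$\partial_eg=\mathbb E\Big[(\hat\theta-\theta)\sum_{S_i\notin\mathcal F}\langle z_i,e\rangle\ \Big|\ \theta,\mathcal G\Big].$$
The integral of $\partial_e[\lambda(\theta)\langle g(\theta)-\theta,e\rangle]$ along each line parallel to $e$ is zero. Summing over an orthonormal basis of the range of $\Pi$ and averaging over $\mathcal G$ gives
$$\frac d2\le\mathbb E\Big\langle\Pi(\hat\theta-\theta),\ \nabla\log\lambda(\theta)+\sum_{S_i\notin\mathcal F}z_i\Big\rangle. \tag{5}$$
By Cauchy–Schwarz, the prior term is at most $4\pi d\,\alpha/r$.

*Light records.* Put $v_i=r/\sigma_{S_i}(\theta)$. Given $\theta$ and $\mathcal G$, the scores are independent and centered. By Cauchy–Schwarz, the records with $v_i\le\epsilon$ contribute at most $(\alpha/r)\sqrt{2dn\Psi}$ to (5).

*Heavy records.* Condition on $\theta$ and $\mathcal G$, and fix $i$ with $v_i>\epsilon$. Let $A=\langle\Pi(\hat\theta-\theta),z_i\rangle$. Define $A'$ in the same way, but run the algorithm with record $i$ replaced by a fixed dummy record. That output is independent of $z_i$, so $\mathbb EA'=0$ and $\mathbb E|A'|\le v_i/\sqrt2$.

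For a fixed dataset, both $|A|$ and $|A'|$ are at most $r\|z_i\|/2$. Apply the definition of privacy to the tails of their positive and negative parts, integrate, and then average over the data. This gives
$$\mathbb EA\le\mathbb EA'+(e^\epsilon-1)\mathbb E|A'|+\delta r\,\mathbb E\|z_i\|\le\sqrt2\,\epsilon v_i+\delta\sqrt{2d}\,v_i\le3\phi(v_i).$$

*Conclusion.* Inequality (5) now reads
$$\frac d2\le\frac\alpha r\big(4\pi d+\sqrt{2dn\Psi}\big)+3n\Psi,$$
so $\alpha\ge r/52$. An algorithm with the stated guarantee would have $\alpha^2\le(\eta^2+\eta/4)r^2<(r/52)^2$. ∎

We now choose the cube so that incomplete records are noisy at all of its points.

*The cube.* Order the coordinates so that $|\beta_1|\le\dots\le|\beta_d|$. Let $k$ be the largest index with $k\beta_k^2\le r^2$, or $k=0$ if there is none. Then $\sum_{j\le k}\beta_j^2\le r^2$, and $\beta_j^2>r^2/(k+1)$ for $j>k$. Put $h=r/(2\sqrt{k+1})$. Let $\mathcal C$ consist of the vectors
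$$\theta_j=\beta_j+\operatorname{sign}(\beta_j)\big(h\mathbf 1\{j\le k\}+t_j\big),\qquad0\le t_j\le\frac r{2\sqrt d},$$
with $\operatorname{sign}(0)=1$. Then $\mathcal C\subseteq\mathcal B(\beta,r)$, and $|\theta_j|\ge\max\{|\beta_j|,h\}$ for all $j$.

Define the random variables
$$s^2=\sigma^2+\sum_{j>k,\ j\notin S}\beta_j^2,\qquad U^2=s^2+2pr^2 .$$
Let $M\sim\mathrm{Bin}(k,p)$ count the missing indices $j\le k$. It is independent of $s$. An incomplete pattern has $\sigma_S(\theta)^2\ge\max\{s^2,h^2\max\{M,1\}\}$. By Lemma 1(e),
$$\mathbb E\big[\sigma_S(\theta)^{-2};\,S\ne[d]\ \big|\ s\big]\le\min\Big\{\frac1{s^2},\frac8{pr^2}\Big\}\le\frac{17}{U^2}.$$
Lemma 1(a) then gives
$$\mathbb E\big[\phi(r/\sigma_S(\theta));\,S\ne[d]\ \big|\ s\big]\le17\,\phi(r/U). \tag{6}$$
By Markov's inequality, $\sum_{j\le k,\,j\notin S}\beta_j^2\le2pr^2$ with probability at least $1/2$, independently of $U$. On that event $\tilde\sigma_S\le U$. Therefore
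$$\mathbb P(U\le\tau)\le2\,\mathbb P(\tilde\sigma_S\le\tau). \tag{7}$$

*Checking the hypotheses.* Suppose $n\le c\min\{N,N'/\ell\}$. By the definition of $N'$,
$$n\,\mathbb P(\tilde\sigma_S\le\tau)\le\frac{2cd}\ell\cdot\frac\tau{\epsilon r}\qquad\text{for }\epsilon r\le\tau\le r. \tag{8}$$
Let $\mathcal F$ contain the patterns with $U\le\epsilon r$, and also the complete pattern if $\sigma\le\epsilon r$. By (7) and (8), $n\mathbb P(\mathcal F)\le6cd$. We bound $n\Psi$ in three parts.

- *Incomplete patterns with $U>r$.* Here $r^2+\sigma_S(\beta)^2\le s^2+2r^2\le3U^2$, so $\phi(r/U)\le3\phi(w_S)$. By (6) they contribute at most $51n\Phi_\beta(r)\le51cd$.
- *Incomplete patterns with $\epsilon r<U\le r$.* Since $U\ge r\sqrt p$, these values of $U$ are covered by at most $\ell$ intervals $(\tau/2,\tau]$ with $\tau=2^{-i}r\in[\epsilon r,r]$. On each interval $\phi(r/U)\le2\epsilon r/\tau$. By (6)–(8), each interval contributes at most $136cd/\ell$.
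- *The complete pattern, if it is not in $\mathcal F$.* If $\sigma\le r$, it contributes at most $n\pi_0\epsilon r/\sigma\le2cd$ by (8). If $\sigma>r$, it contributes at most $2n\Phi_\beta(r)\le2cd$.

For small enough $c$, Lemma 2 applies. ∎

### Proof of Theorem 3

Fix the auxiliary variables $g_i$. Since $\omega_i\le\epsilon$, the loss in the pure step has sensitivity $2\epsilon K/m$. The average in the Gaussian step has sensitivity $2\epsilon K\sqrt d/m$. Each step is therefore private.

A record is read in at most one iteration. Which iteration reads it is determined by earlier outputs, which do not depend on that record. Condition on those outputs. The iteration that reads the record is private, and the rest of the algorithm is post-processing with respect to it. ∎

### Proof of Theorem 4

Consider one iteration with center $b$ and radius $\rho$. Suppose $u=\beta^*-b$ satisfies $\|u\|\le\rho$. Write $w=w_S(b,\rho)$ and $\Phi=\Phi_b(\rho)$. Note that $\omega w=\phi(w)$ and $\omega^2\le\phi(w)$.

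*Contraction.* Given $S$, the vector $x$ and the variable $y-\langle x,b\rangle+\rho g$ are jointly Gaussian. Their covariance is $u_S$, and the latter has variance $\nu^2=\rho^2+\|u_S\|^2+\sigma_S(\beta^*)^2$. Hence $\mathbb E[\chi x\mid S]=\sqrt{2/\pi}\,u_S/\nu$, and
$$G_j=u_j\sqrt{2/\pi}\ \mathbb E\big[\mathbf 1\{j\in S\}\,\omega/\nu\big].$$
By Lemma 1(b), $\nu^2\ge(\rho^2+\sigma_S(b)^2)/3$ and
$$\nu^2\le\rho^2+\|u_S\|^2+2\sigma_S(b)^2+2\|u_{S^c}\|^2\le3(\rho^2+\sigma_S(b)^2).$$
So $\rho/\nu\in[w/\sqrt3,\sqrt3\,w]$. Apply Lemma 1(d) to $\phi(w)$ and use $p\le1/2$. We obtain $(\rho/\Phi)G_j=\lambda_ju_j$ with
$$0.23\le\tfrac12\sqrt{2/(3\pi)}\le\lambda_j\le\sqrt{6/\pi}\le1.39 .$$
Consequently
$$\|u-(\rho/\Phi)G\|\le0.77\rho\qquad\text{and}\qquad\|G\|\le2\Phi. \tag{9}$$

*Truncation bias.* For the Gaussian step, put $h_e(x)=\langle x,e\rangle\mathbf 1\{\|x\|\le K\sqrt d\}$ and define $F(e)$ as in the pure step. In both cases, the Cauchy–Schwarz and Chebyshev inequalities give $\mathbb E[(h_e(x)-\langle x,e\rangle)^2\mid S]\le\sqrt3/K$. Moreover,
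$$\big|\mathbb E[\chi\mid S,x]\big|\le\frac{\sqrt{2/\pi}\,|\langle x,u\rangle|}{\sqrt{\rho^2+\sigma_S(\beta^*)^2}}\le\frac{2w\,|\langle x,u\rangle|}\rho .$$
By Cauchy–Schwarz given $S$, and for $K$ large enough,
$$|\mathbb EF(e)-\langle G,e\rangle|\le2(\sqrt3/K)^{1/2}\,\mathbb E[\omega w]\le\Phi/200 .$$

*Sampling error.* For $k\ge2$ we have $\mathbb E|\omega\chi h_e(x)|^k\le\mathbb E\omega^2\cdot\mathbb E|\mathcal N(0,1)|^k\le\Phi\,k!/2$. Bernstein's inequality and a union bound show that, with probability at least $1-\zeta_t/2$,
$$\max_{e\in\mathcal E}|F(e)-\langle G,e\rangle|\le\Phi/100. \tag{10}$$

*Privacy error.* Assume (10). In the pure step, some $z\in\mathcal Z$ has loss at most $\Phi/50$. With probability $1-\zeta_t/2$ the output has loss at most $\Phi/25$, and then $\|\hat G-G\|\le2(\Phi/25+\Phi/100)=\Phi/10$.

In the Gaussian step, the truncated average is within $\Phi/50$ of $G$. With probability $1-\zeta_t/2$, the added noise has norm $O(L_\delta(d+\log(1/\zeta_t))/m)$. This is at most $\Phi/20$ when the constant in $m_t$ is large, so again $\|\hat G-G\|\le\Phi/10$.

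*Iteration.* By (9), the new error is at most $0.87\rho$, and the projection does not increase it. Since $\sum_t\zeta_t\le\zeta$, with probability $1-\zeta$ every iterate satisfies $\|b_t-\beta^*\|\le\rho_t$. On this event $\Phi_t\ge\Phi_{\beta^*}(\rho_t)/3$ by Lemma 1(b). Condition (2) then ensures that at least $T$ iterations are completed, so the error is at most $\rho_T\le r$. The bound on the sum follows from Lemma 1(c). ∎

**Computing $\Phi_t$.** Build the law of $\rho^2+\sigma_S(b)^2$ one coordinate at a time. After each coordinate, round up to the grid $\{(\rho^2+\sigma^2)(1+\frac1{50d})^i\}_{i\ge0}$. This dynamic program uses no data and has $O(d\log(2+\|b\|/\rho))$ states. It returns a value in $[\Phi/1.03,\Phi]$. With this value in place of $\Phi$, the multipliers $\lambda_j$ lie in $[0.23,1.44]$, and the new error is still below $0.9\rho$.

### Proof of Theorem 5

Fix $\tau\in(0,r]$ such that $\mathcal S=\{S:\tilde\sigma_S\le\tau\}$ is nonempty, and put $\mu=n\mathbb P(\mathcal S)$. It suffices to succeed on $\mathcal B(\beta,r)$ when
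$$\mu\ge C_0\,d\Big(1+\frac{\tau\sqrt{\log(2/\delta)}}{\epsilon r}\Big) \tag{11}$$
for a large constant $C_0$. The other constants below do not depend on $C_0$.

*The estimator.* Let $\mathcal H$ be the Huber loss whose derivative is the identity clipped to $[-24\tau,24\tau]$. Let $\theta(D)$ be the minimum-norm minimizer of
$$\mathcal L_D(\theta)=\sum_i\mathbf 1\{S_i\in\mathcal S,\ \|x_i\|\le24\sqrt d\}\ \mathcal H(y_i-\langle x_i,\theta\rangle).$$
Each summand has gradient of norm at most $J=576\tau\sqrt d$. Put $\gamma=\mu/3200$ and $\Delta=2J/\gamma$.

Call a dataset *unstable* if changing one record can move $\theta(\cdot)$ by more than $\Delta$. Let $\mathrm{dist}(D)$ be the Hamming distance to the nearest unstable dataset. If $\mathrm{dist}(D)+\mathrm{Lap}(2/\epsilon)>(2/\epsilon)\log(1/\delta)$, release $\theta(D)$ by the $(\epsilon/2,\delta)$ Gaussian mechanism with sensitivity $\Delta$. Otherwise output $\beta$.

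*Privacy.* Let $D,D'$ be neighbors. If $\|\theta(D)-\theta(D')\|\le\Delta$, composition gives the required inequality. Otherwise both datasets are unstable, and each passes the test with probability $\delta/2$.

*Strong convexity.* Let $\beta^*=\beta+u$ with $\|u\|\le r$. The family $\mathcal S$ is closed under taking supersets. By Lemma 1(d), given $S\in\mathcal S$, each coordinate is missing with probability at most $p$. If $\mathcal S$ contains an incomplete pattern, then $pr^2\le\tau^2$. If it does not, then $u_{S^c}=0$ on $\mathcal S$. In both cases Lemma 1(b) gives $\mathbb E[\sigma_S(\beta^*)^2\mid\mathcal S]\le4\tau^2$.

Fix a unit vector $e$ and $\theta\in\mathcal B(\beta^*,\tau)$. Given $\mathcal S$, the variable $\langle x,e\rangle$ has second moment at least $1/2$ and fourth moment at most $3$. The residual $y-\langle x,\theta\rangle$ has second moment at most $5\tau^2$. By the Paley–Zygmund and Chebyshev inequalities, the event
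$$|\langle x,e\rangle|\ge\tfrac12,\qquad|y-\langle x,\theta\rangle|<24\tau,\qquad\|x\|\le24\sqrt d$$
has conditional probability at least $\frac1{48}-\frac6{576}=\frac1{96}$.

These events are built from four halfspaces and one fixed set, so they have VC dimension $O(d)$. Thus, with probability $1-\eta/4$, at least $\mu/2$ records have patterns in $\mathcal S$, and each of the events holds for at least $\mu/400$ of them.

Let $k=\lceil C\log(2/\delta)/\epsilon\rceil$, which is $O(\sqrt d)$ by assumption. By (11), $k+1\le\mu/800$. Let $D'$ be any dataset within distance $k+1$ of $D$. For each $e$ and $\theta$, it retains at least $\mu/800$ records that each add curvature at least $1/4$ in direction $e$ at $\theta$. All other summands are convex. So $\mathcal L_{D'}$ is $\gamma$-strongly convex on $\mathcal B(\beta^*,\tau)$.

*Stability and error.* Given $(S,x)$, the residual at $\beta^*$ is symmetric. Hence $\nabla\mathcal L_D(\beta^*)$ has mean zero and second moment at most $\mu J^2$. With probability $1-\eta/4$, all the datasets $D'$ above satisfy
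$$\|\nabla\mathcal L_{D'}(\beta^*)\|\le CJ\sqrt\mu+2(k+1)J\le\eta\gamma\tau/2,$$
where the last step uses (11). Their minimizers are therefore unique and lie in $\mathcal B(\beta^*,\eta\tau/2)$. By strong convexity, two neighbors among these datasets have minimizers within $2J/\gamma=\Delta$ of each other.

It follows that $\mathrm{dist}(D)>k$, and the test passes with probability $1-\eta/4$. With probability $1-\eta/4$, the Gaussian noise has norm at most $C\tau d\sqrt{\log(2/\delta)}/(\mu\epsilon)\le\eta r/2$. The total error is at most $\eta r$. ∎

### Proof of Theorem 6

If $n\le d/(20\Phi_\beta(r))$, Theorem 1 forces an error above $e^{-6.8}r>\eta r$ with probability at least $1/2$.

Conversely, apply Theorem 4 with $b_0=\beta$, $R=r$, target error $\eta r$ and $\zeta=\eta$. Then $T$ is an absolute constant. By Lemma 1(b,c), $\Phi_{\beta^*}(\rho_t)\ge\eta^2\Phi_\beta(r)/3$ for $t<T$. This proves the pure DP claim. The approximate DP claim follows from it together with Theorems 2 and 5.

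Without privacy, the upper bound is the case $\epsilon=1$. For the lower bound, use Lemma 2 with $\epsilon=1$, the cube from the proof of Theorem 2, and $\mathcal F=\{S:\sigma_S(\beta)\le r\}$. Both $\mathbb P(\mathcal F)$ and $\Psi$ are at most $2\,\mathbb Ew_S^2$. All records outside $\mathcal F$ are light, so the proof of Lemma 2 never uses privacy. ∎

### Proof of Theorem 7

Put $r'=r/\eta\le R$. Apply Lemma 2 at scale $r'$ to the cube $\big[\frac R{2\sqrt d},\frac{R+r'}{2\sqrt d}\big]^d\subseteq\mathcal B(0,R)$. Take $\mathcal F=\{[d]\}$ if $\sigma\le\epsilon r'$, and $\mathcal F=\emptyset$ otherwise. On this cube, Lemma 1(e) gives
$$\mathbb E[\sigma_S^{-2};\,S\ne[d]]\le\min\{\sigma^{-2},8/(pR^2)\}\le9/\bar\sigma^2 .$$
Hence $\Psi\le9\phi(r'/\bar\sigma)+\pi_0\phi(r'/\sigma)$, where the second term is present only if $\sigma>\epsilon r'$.

We have $1/\phi(r'/s)\asymp\Gamma(s)$. Also $\Gamma(\sigma)+1\asymp1$ if $\sigma\le\epsilon r'$, and $\Gamma(\sigma)+1\asymp\Gamma(\sigma)$ otherwise. So the hypotheses of Lemma 2 hold whenever $n$ is below the claimed bound.

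For the upper bound, Markov's inequality gives $\sigma_S(\beta^*)^2\le2\bar\sigma^2$ with probability at least $1/2$. Thus
$$\Phi_{\beta^*}(\rho)\ge\max\Big\{\tfrac14\phi\big(\rho/\sqrt{\rho^2+\bar\sigma^2}\big),\ \pi_0\,\phi\big(\rho/\sqrt{\rho^2+\sigma^2}\big)\Big\}.$$
Now use $1/\phi(\rho/\sqrt{\rho^2+s^2})\le2/\epsilon+s^2/\rho^2+s/(\epsilon\rho)$ and sum the geometric series in (2). ∎

### Proof of Theorem 8

For $0\le i<d$, the first missing index is $i+1$ with probability $p\kappa^{ai}$. In that case $\|\beta_{S^c}\|^2\in[\kappa^{2i},\kappa^{2i}/(1-\kappa^2)]$. A record is complete with probability $\kappa^{ad}$. So for $\rho\ge\max\{\sigma,\kappa^d\}$,
$$\Phi_\beta(\rho)\asymp\sum_{t\in\{1,\kappa,\dots,\kappa^d\}}t^a\,\phi(\min\{1,\rho/t\}).$$
The summand equals $\rho^2t^{a-2}$ for $t\ge\rho/\epsilon$, equals $\epsilon\rho\,t^{a-1}$ for $\rho\le t\le\rho/\epsilon$, and equals $\epsilon t^a$ for $t\le\rho$. For $\rho\le\epsilon$, summing these three series gives, in the five cases,
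$$\Phi_\beta(\rho)\asymp\ \epsilon\rho^a,\quad\epsilon\rho\log(e/\epsilon),\quad\epsilon^{2-a}\rho^a,\quad\rho^2\log(e\epsilon/\rho),\quad\rho^2 .$$
In every case $\Phi_\beta(r)\ge c\epsilon r^a\ge c\kappa^{ad}=c\pi_0$. The table now follows from (3).

For $\epsilon\le\rho\le R$, the same sum has order $\epsilon\rho^a$, $\epsilon\rho\log(eR/\rho)$ or $\epsilon\rho$, according as $a<1$, $a=1$ or $a>1$. In both ranges of $\rho$, the sum in (2) is dominated by its terms with the smallest $\rho$. It is therefore $O(1/\Phi_\beta(r))$. Finally $T=O(d)$, because $r\ge\kappa^d$. Theorem 4 gives the last claim. ∎

### Proof of Theorem 9

*Discretizing $f$.* We use a standard device from interpolation theory (Brudnyi and Krugljak, 1991). By (4), $f$ is continuous. Put $u_0=1$. Let $u_{i+1}$ be the largest $u\in[\epsilon_0,u_i]$ such that
$$f(u)\le f(u_i)/2\qquad\text{and}\qquad f(u)/u\ge2f(u_i)/u_i, \tag{12}$$
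and put $u_{i+1}=\epsilon_0$ if there is none. Condition (12) forces $u\le u_i/4$, so the sequence ends at some $u_I=\epsilon_0$. We claim that
$$\tfrac12f(\epsilon)\le\sum_{i=0}^If(u_i)\min\{1,\epsilon/u_i\}\le5f(\epsilon)\qquad\text{on }[\epsilon_0,1]. \tag{13}$$

Each term is at most $f(\epsilon)$ by (4). By (12), the terms with $i<I$ shrink by a factor of at least $2$ at each step away from $\epsilon$, on either side. This gives the upper bound.

For the lower bound, let $\epsilon\in[u_{i+1},u_i]$. By continuity and the choice of $u_{i+1}$, either $f(u_{i+1})\ge f(u_i)/2$ or $f(u_{i+1})/u_{i+1}\le2f(u_i)/u_i$. In the first case, term $i+1$ is at least $f(\epsilon)/2$. In the second case, term $i$ is.

*The signal.* Put $\mu_i=f(u_i)/u_i^2$, so that term $i$ of (13) equals $\mu_i\phi(u_i)$. Let $K_i=\lceil\log_2\mu_i\rceil+\mathbf 1\{i=I\}$. The $\mu_i$ increase, by a factor of at least $8$ at every step except possibly the last. Hence $K_0=0$ and $k_i=K_i-K_{i-1}\ge1$.

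Let $d\ge K_I$. For $i=1,\dots,I$, give $\beta$ a block of $k_i$ coordinates equal to $1/(u_i\sqrt{k_i})$. Set the remaining coordinates to zero.

Let $E_i$ be the event that $i$ is the largest index of a block with a missing coordinate, and let $E_0$ be the event that there is no such block. The blocks after $i$ are fully observed with probability $2^{K_i-K_I}$, and $\mathbb P(E_i)$ is at least half of this. On $E_i$ we have $\sigma_S^2\le\sum_{j=0}^iu_j^{-2}\le3u_i^{-2}$, so $w_S\ge u_i/2$. Therefore
$$\mathbb E[\phi(w_S);E_i]\ge\tfrac18\,2^{K_i-K_I}\phi(u_i).$$

Conversely, if $M\ge1$ coordinates of block $i$ are missing, then $w_S^2\le u_i^2k_i/M$. Lemma 1(a,e) gives
$$\mathbb E[\phi(w_S);E_i]\le4\cdot2^{K_i-K_I}\phi(u_i).$$
This also holds for $i=0$, since $w_S\le1$.

Sum over $i$ and use $2^{K_i}\asymp\mu_i$ together with (13). We obtain $\Phi_\beta(1)\asymp2^{-K_I}f(\epsilon)$. Since $\sigma=r=1$, relation (3) proves the theorem with $n_0=d\,2^{K_I}$. ∎
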